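\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\Large\bf On near non-uniqueness of the empirical $k$-means of high-dimensional Gaussian mixtures
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The optimal $k$-means partition of $n$ observations from a mixture of Gaussian laws with identity covariance in $\R^d$ is almost surely unique. We determine how fragile this uniqueness is. Let $k\ge2$ be fixed, let the component means be bounded, and let $d\ge(\log n)^5$. With probability close to one, adding a single observation, suitably shifted by a bounded amount, changes the cluster of at least $\min(d,n)$ others, up to a constant and a power of $\log(2+n/d)$. An unshifted new observation does the same, with probability at least a constant times an inverse power of that logarithm, in three cases: $\liminf d/n>0$; $k=2$; or $d=o(n)$ and the mixture is a fixed one with a unique set of $k$-means. In the last case, under Pollard's non-degeneracy condition, we prove an upper bound that matches up to logarithms. The influence function predicts only $\sqrt d$ changes. If $d$ is proportional to $n$, the best partition that differs from the optimum on a small fixed fraction of the sample has an excess total sum of squares of exact order one. This holds however large the fixed separation between the components is.
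\end{abstract}

\section{Introduction}

Given observations $X_1,\dots,X_n$ in $\R^d$, the $k$-means method looks for the partition $\pi$ of the sample into $k$ groups with the smallest total \textit{within cluster sum of squares} (WCSS),
\begin{equation}\label{wcss}
W_\pi=\sum_{i=1}^n|X_i-a_{\pi(i)}|^2,
\end{equation}
where $a_j$ is the mean of group $j$. Its population version looks for the centers that minimize $\E\min_j|X_1-a_j|^2$. The classical limit theorems \cite{P81,P82} assume that these centers are unique. In fixed dimension this assumption makes the procedure stable, while its failure can cause instability; see \cite{BLP,BPS,RC,ST}.

C\'arcamo, Cuevas and Rodr\'iguez \cite{CCR} characterized population uniqueness through the limit law of the WCSS and derived a test for it. They raised two further issues. One is the uniqueness of the \textit{empirical} solution. The other is the dimension: they expected multiplicity to be more common when $d$ is large, and found that their test needs larger samples when noise variables are appended to a Gaussian mixture. In this paper we study the two issues together. For Gaussian mixtures an exact tie in \eqref{wcss} has probability zero, so the relevant question is quantitative. How close does a very different partition come to the optimum, and how much of the optimal partition is decided by one observation?

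The influence function of $k$-means \cite{GG} suggests an answer. A new observation has norm about $\sqrt d$. It should therefore move a center by about $\sqrt d/n$, and change the cluster of about $\sqrt d$ other observations. We prove that the correct order is $d$, up to logarithms. Write
\[
d_*=\min(d,n),\qquad \lambda=\log(en/d_*).
\]
For fixed $k\ge2$, mixtures of $\mathcal N(y,\mathbb I_d)$ laws with bounded means, and $d\ge(\log n)^5$, we obtain the following results.
\begin{itemize}
\item[--] With probability close to one, a new observation changes at least $cd_*/\lambda^3$ labels after a suitable shift of bounded length (Theorem \ref{th:shift}).
\item[--] Without any shift, it does so with probability at least $c/\lambda^2$ if $\liminf d/n>0$, if $k=2$, or if $d=o(n)$ and the mixture is a fixed one with unique $k$-means (Theorem \ref{th:fresh}).
\item[--] In the last case, if the population minimum is non-degenerate, at most $Cd\lambda^2$ labels change, with probability tending to one (Theorem \ref{th:upper}).
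\item[--] If $d\asymp n$, then with probability close to one some partition differs from the optimum in $cn$ labels and has excess WCSS $O(1)$. This order is exact (Corollary \ref{cor:gap}). The WCSS itself has order $n^2$.
\end{itemize}
Hence, when $d\asymp n$, population uniqueness and a correct choice of $k$ do not prevent the sample problem from being almost tied.

Earlier bounds on the distance between near-optimal clusterings, such as \cite{MZ}, are upper bounds. The high-dimensional literature studies when the mixture components can be recovered \cite{EGV,LDB}, and shows that Lloyd's algorithm can have many poor fixed points \cite{Led}. Our results concern the global optimum, and they apply far above the threshold at which the clusters become detectable.

The closest ideas come from spin glasses. Stability arguments going back to Palmer and Pond \cite{PP} indicate that a ground state has few spins that are cheap to flip; see \cite[Section II]{MW}. Lemma \ref{lem:soft} is a rigorous $k$-means version of that idea. Le Doussal, M\"uller and Wiese \cite{LMW} used the replica method to predict that the Sherrington--Kirkpatrick ground state responds to small perturbations by large jumps. We use neither replicas nor a formula for the optimal value. Our main step is to apply the divergence theorem on the regions of the sample space where a given partition is optimal, in the spirit of Wegner's estimate \cite{Weg}. It shows that ties between nearby partitions are too rare to carry an observation from one cluster to another. Since an observation that is pushed far enough must change cluster, many others have to move too.

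Section \ref{sec:prelim} describes the model and the structure of optimal partitions. Section \ref{sec:main} contains the main theorems. Section \ref{sec:char} deduces the margin by which the optimum is unique, and Section \ref{sec:concl} collects some conclusions.

\section{Optimal partitions of a Gaussian mixture}\label{sec:prelim}

\subsection{Basic definitions and notation}

Fix $k\ge2$ and $R>0$. Let $d=d(n)$ and $\tau=\sqrt{1+d/n}$. The following two assumptions are in force throughout.
\begin{description}
\item[(Mix)] \textit{Mixture assumption.} The observations $X_i=Y_i+Z_i$ come from i.i.d.\ pairs $(Y_i,Z_i)$, where $Z_i\sim\mathcal N(0,\mathbb I_d)$ is independent of $Y_i$ and $|Y_i|^2\le R^2\tau$. The law of $Y_i$ may depend on $n$.
\item[(Dim)] \textit{Dimension assumption.} $d\ge(\log n)^5$.
\end{description}
The number of components is arbitrary, and the means may grow when $d\gg n$. The letters $c,C$ denote positive constants that depend only on $k$ and $R$, unless we say otherwise. All statements are for large $n$.

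Let $X,M,Z$ be the $n\times d$ matrices with rows $X_i,Y_i,Z_i$, and put
\[
G=XX^\top-d\,\mathbb I_n,\qquad J=XZ^\top-d\,\mathbb I_n .
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Distances and inner products between matrices are the Frobenius ones.

A partition $\pi$ has $k$ non-empty clusters $I_j$, with sizes $n_j$ and means $a_j$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the indicators $1_{I_j}$, so that row $i$ of $\Pi X$ is $a_{\pi(i)}$. Then $W_\pi=\|X\|_F^2-B_\pi$, where
\[
B_\pi(X)=\|\Pi X\|_F^2=kd+\sum_{j=1}^kF(I_j),\qquad F(I)=\frac{1_I^\top G1_I}{|I|}.
\]
A partition is \textit{optimal} if it maximizes $B_\pi$. For distinct partitions, $B_\pi-B_{\pi'}$ is a non-zero polynomial. Hence the sample has almost surely a single optimal partition $\hat\pi$. We denote by $D(\pi,\pi')$ the number of indices on which $\pi$ and $\pi'$ disagree, minimized over the numberings of the clusters. When comparing two partitions we use a minimizing numbering.

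Let $X^-$ consist of the first $n-1$ rows of $X$. Let $\pi_0$ be its optimal partition, with centers $a^0_j$. Our object of study is
\[
\Delta(x)=\min\{D(\pi,\pi_0):\ \pi\text{ is optimal for }X_1,\dots,X_{n-1},x\},
\]
where $D(\pi,\pi_0)$ is computed on the first $n-1$ indices. Thus $\Delta(x)$ counts the observations that must change cluster when $x$ is added.

\subsection{Typical data matrices}

For $1\le t\le n$ let
\[
\ell(t)=\log(en/t),\qquad g(t)=\sqrt{dt\ell(t)}+t\ell(t).
\]
The function $g$ increases, $g(t)/t$ decreases, $t\tau\le g(t)$ and $g(n)\le2n\tau$. Also $d/\tau^2\ge d_*/2$. We call a matrix $X$ \textit{typical} if it has the following properties.
\begin{description}
\item[(T1)] $\|G_{SS}\|\le C_0\,g(|S|)$ for every non-empty set of indices $S$.
\item[(T2)] If $S,S'$ are disjoint sets of size $t$, with $t\ge(\log n)^{3/2}$ and $t\ell(t)\le c_0d$, then at least $t^2/4$ entries of $G_{S'S}$ have modulus at least $c_0\sqrt d$.
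\item[(T3)] No interval of length $c_0$ contains the first coordinates of more than $n/(4k)$ rows.
\end{description}

\begin{lemma}\label{lem:typ}
There are constants $c_0,C_0$ such that, for each fixed $L$, with probability tending to one every matrix within distance $L$ of $X$ is typical. Moreover, $\E\|J\|\le Cn\tau$ and $\E\|X\|^2\le Cn\tau^2$.
\end{lemma}

\begin{proof}
We use the following bound \cite[Theorem II.13]{DS}: for $t\le d$, the singular values of a standard Gaussian $t\times d$ matrix are within $\sqrt t+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$. Let $|S|=t$. The matrix $M_S$ has rank at most $t$, and $\|M_S\|^2\le R^2t\tau\le R^2g(t)$. So, for any $t$ and except with probability $4e^{-u^2/2}$,
\[
\|Z_SZ_S^\top-d\,\mathbb I\|\le2\sqrt d(\sqrt t+u)+(\sqrt t+u)^2,\qquad
\|M_SZ_S^\top\|\le R\sqrt{g(t)}\,(2\sqrt t+u).
\]
The case $t=n$ gives the two expectation bounds. Now take $u=2\sqrt{t\ell(t)}$. There are at most $e^{t\ell(t)}$ sets of size $t$, and $\sum_te^{-t\ell(t)}\to0$. This gives (T1) with constant $C_0/2$. A perturbation of size $L$ changes $G_{SS}$ by at most $2L\sqrt{d+C_0g(t)}+L^2$, which is $o(g(t))$ uniformly in $t$.

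For (T2), take $c_0$ so small that (T1) implies $X_SX_S^\top\succeq(d/2)\mathbb I$. Given $M$ and such an $X_S$, the rows of $G_{S'S}$ are independent Gaussian vectors with covariance $X_SX_S^\top$. Hence $G_{S'S}$ is distributed as a matrix of i.i.d.\ $\mathcal N(0,d/2)$ entries plus an independent matrix. Given the latter, the entries are independent, and for small $c_0$ each has modulus below $2c_0\sqrt d$ with probability at most $1/16$. Half of them do so with probability at most $2^{t^2}16^{-t^2/2}=2^{-t^2}$. This is enough for a union bound over $t$ and the at most $n^{2t}$ pairs $(S,S')$. A perturbation of size $L$ changes $G_{S'S}$ by $O(\sqrt d)$ in Frobenius norm, so only $O(1)$ entries move by more than $c_0\sqrt d$.

Finally, the first coordinates are i.i.d.\ with density at most one. By the Dvoretzky--Kiefer--Wolfowitz inequality, for small $c_0$ and with probability tending to one, every interval of length $3c_0$ contains at most $n/(8k)$ of them. A perturbation of size $L$ moves only $O(1)$ of them by more than $c_0$.
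\end{proof}

A typical matrix satisfies $\|G\|\le Cn\tau$ and $\|X\|^2\le Cn\tau^2$. If $v\in\{-1,0,1\}^n$ has at most $t$ non-zero entries, then $|X^\top v|^2\le t(d+C_0g(t))$, and so
\begin{equation}\label{Xv}
|X^\top v|\le C\min\{g(t),\tau\sqrt{tn}\}.
\end{equation}
Let $I,I'$ be sets of at least $cn$ indices that differ in at most $t$ elements. The corresponding means $a,a'$ satisfy $|I'|(a'-a)=X^\top(1_{I'}-1_I)-(|I'|-|I|)a$. Therefore
\begin{equation}\label{means}
|a|\le C\tau,\qquad |a-a'|\le C\min\{g(t)/n,\ \tau\sqrt{t/n}\}.
\end{equation}

The next lemma finds positively correlated observations inside any set of moderate size. Write $q(S)=\sum_{i,i'\in S,\,i\ne i'}G_{ii'}$.

\begin{lemma}\label{lem:subset}
For each $A>0$ there is $c_A>0$ with the following property. If $X$ is typical and $t$ is as in {\rm(T2)}, every set $T$ of $2t$ indices has a non-empty subset $S$ with
\[
q(S)\ge A|S|^2g(t)/t+c_A|S|\sqrt{td/\ell(t)}.
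\]
\end{lemma}

\begin{proof}
Split $T$ into halves $T_1,T_2$ and let $\rho=b/\ell(t)$, where $b$ is a small constant. Note that $\rho t\to\infty$. Form $S_1$ by keeping each index of $T_1$ independently with probability $\rho$. For $i\in T_2$ put $y_i=\sum_{i'\in S_1}G_{ii'}$. Form $S_2$ by keeping each $i\in T_2$ with $y_i>0$ independently with probability $\rho$. Let $S=S_1\cup S_2$.

By (T2), at least $t/8$ rows of $G_{T_2T_1}$ have at least $t/8$ entries of modulus $c_0\sqrt d$ or more. For these rows, symmetrization and Khintchine's inequality give $\E|y_i-\E y_i|\ge c\sqrt{\rho td}$. For all rows, $\E(y_i)_+\ge\frac12\E|y_i-\E y_i|-|\E y_i|$. By (T1),
\[
\sum_{i\in T_2}|\E y_i|\le C\rho tg(t),\qquad |\E q(S_1)|+|\E q(S_2)|\le C\rho^2tg(t).
\]
The cross terms of $q(S)$ have expectation $2\rho\sum_i\E(y_i)_+$. Since $\E|S|^2\le C\rho^2t^2$ and $g(t)\le2\sqrt{dt\ell(t)}$, we obtain
\[
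\E\big[q(S)-A|S|^2g(t)/t\big]\ge\rho t\sqrt{\rho td}\,\big(c-C(1+A)\sqrt b\big).
\]
For small $b$ the right-hand side exceeds $c'\sqrt{\rho td}\;\E|S|$, because $\E|S|\le2\rho t$. Some realization of $S$ then satisfies the required inequality strictly, and it cannot be empty.
\end{proof}

\subsection{Cluster sizes and the cost of a reassignment}

\begin{lemma}\label{lem:shape}
Let $X$ be typical and $\pi$ optimal. Then $n_j\ge cn$, and $|a_j-a_l|^2\ge8c_*\tau^2$ for $j\ne l$, where $c_*>0$ is a constant. If the rows of a matrix $A'$ are constant on the clusters of a partition $\pi'$, then
\begin{equation}\label{lower}
\|\Pi X-A'\|_F^2\ge c\tau^2D(\pi,\pi').
\end{equation}
\end{lemma}

\begin{proof}
We first show that every set $U$ with $|U|\ge n/k$ has a non-empty proper subset $S$ with
\begin{equation}\label{split}
F(S)+F(U\setminus S)-F(U)\ge cn\tau.
\end{equation}
The left-hand side plus $d$ is the decrease of the sum of squares produced by the split. By (T3), splitting at the median of the first coordinate gives a decrease of at least $c_1n$. This proves \eqref{split} if $d\le c_1n/2$.

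If $d>c_1n/2$, take $t=\lfloor c_2n\rfloor$ with $c_2$ small. Since $|G1_U|\le Cn^{3/2}\tau$, there is $T\subset U$ of size $2t$ on which $|(G1_U)_i|\le Cn\tau$. Every $S\subset T$ satisfies
\[
F(U\setminus S)-F(U)=\frac{|S|F(U)-2\cdot1_S^\top G1_U+1_S^\top G1_S}{|U|-|S|}\ge-C|S|\tau\ge-C|S|g(t)/t,
\]
and $F(S)\ge q(S)/|S|-C_0g(1)$ if $S\neq\emptyset$. As $g(1)=o(n\tau)$, Lemma \ref{lem:subset} gives \eqref{split}.

Now merge clusters $j$ and $l$, and split the largest resulting cluster as in \eqref{split}. By optimality,
\[
cn\tau\le F(I_j)+F(I_l)-F(I_j\cup I_l)=z^\top Gz=\frac{n_jn_l}{n_j+n_l}|a_j-a_l|^2-d,
\]
where $z$ is the unit vector in the direction of $1_{I_j}/n_j-1_{I_l}/n_l$. This gives the separation of the centers. If $l$ is the largest cluster, then $z$ is within $C\sqrt{n_j/n}$ of $1_{I_j}/\sqrt{n_j}$. Hence $cn\tau\le C_0g(n_j)+Cn\tau\sqrt{n_j/n}$, which forces $n_j\ge cn$.

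For \eqref{lower}, consider the disjoint open balls of radius $\sqrt{2c_*}\,\tau$ around the $a_j$. If one of them contains no row of $A'$, a whole cluster of $\pi$ contributes at least $cn\tau^2$. Otherwise the balls define a matching between the clusters of $\pi$ and $\pi'$, and each mismatched index contributes at least $2c_*\tau^2$.
\end{proof}

For $l\ne\pi(i)$, let $h_{il}$ be the increase of the WCSS when observation $i$ alone is moved to cluster $l$ and the means are updated. This is the quantity examined by the Hartigan--Wong algorithm \cite{HW}. Put $h_i=\min_{l\ne\pi(i)}h_{il}$.

Let $X$ be typical and $\pi$ optimal, so that $h_i\ge0$. Define
\[
\beta_{ij}=2(G1_{I_j})_i-F(I_j),\qquad \beta_i=|G_{ii}|+\sum_j|\beta_{ij}|.
\]
For every non-empty $S$ we have
\begin{equation}\label{beta}
\sum_{i\in S}\beta_i\le Cn\,g(|S|).
\end{equation}
Indeed, the only non-obvious term is $v^\top G1_{I_j}$, with $v$ a sign vector on $S$. It is at most $\sqrt{n|S|}\,\|G\|$, which suffices if $d\ge n$. It is also at most $|X^\top v|\,n_j|a_j|+d|S|$, which suffices if $d\le n$, by \eqref{Xv}.

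Suppose that $\pi'$ is obtained from $\pi$ by relabelling a set $S$, with $|S|\le\min_jn_j/2$. With $v_j=1_{I'_j}-1_{I_j}$, a direct computation gives
\begin{equation}\label{exact}
F(I_j')-F(I_j)=\frac1{n_j'}\Big(\sum_iv_j(i)\beta_{ij}+v_j^\top Gv_j\Big).
\end{equation}
In particular $h_{il}\le C\beta_i/n$. Let $G^\circ$ be the off-diagonal part of $G$. Comparing \eqref{exact} with the same formula for single moves, where only the denominators differ, we get
\begin{equation}\label{expand}
B_{\pi'}-B_\pi=-\sum_{i\in S}h_{i\pi'(i)}+\sum_j\frac{v_j^\top G^\circ v_j}{n'_j}+O\Big(\frac{|S|}{n^2}\sum_{i\in S}\beta_i\Big).
\end{equation}

\begin{lemma}\label{lem:soft}
Let $X$ be typical and $\pi$ optimal. There is a constant $c_3>0$ such that:
\begin{itemize}
\item[(i)] If $t\ge(\log n)^{3/2}$ and $t\ell(t)\le c_3d_*$, fewer than $4k^2t$ indices satisfy $h_i\le c_3\sqrt{td/\ell(t)}/n$.
\item[(ii)] If $\pi'$ is also optimal and differs from $\pi$ on a set $S$ of size $D\le c_3n$, then $\sum_{i\in S}h_i\le CDg(D)/n$.
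\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $4k^2t$ indices satisfy $h_i\le u$. Then $4t$ of them lie in one cluster $j$ and satisfy $h_{il}\le u$ for the same $l$. By \eqref{beta}, $2t$ of these have $\beta_i\le Cng(t)/t$. Apply Lemma \ref{lem:subset} to them with $A$ large, and move the resulting set $S$ to cluster $l$. By \eqref{expand},
\[
0\ge-u|S|+\frac1n\big(q(S)-C|S|^2g(t)/t\big)\ge|S|\Big(\frac{c_A}n\sqrt{td/\ell(t)}-u\Big).
\]
This proves (i). Part (ii) follows from \eqref{expand}, (T1) and \eqref{beta}.
\end{proof}

\section{Main theoretical results}\label{sec:main}

We first measure the samples with two optimal partitions. We then obtain the lower bounds for $\Delta$, and finally the upper bound.

\subsection{Ties between nearby partitions are rare}

For $\pi\ne\pi'$, let $\Sigma_{\pi\pi'}$ be the set of matrices whose optimal partitions are exactly $\pi$ and $\pi'$, and for which $\Pi X\ne\Pi'X$. It is a smooth hypersurface of $\R^{n\times d}$. Its normal $(\Pi-\Pi')X$ points into the open set $\Omega_\pi$ where $\pi$ is the only optimal partition.

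All other matrices with several optimal partitions lie in an algebraic set $\mathcal E$ of codimension at least two. Indeed, $\Pi-\Pi'$ has rank at least two, so the equation $\Pi X=\Pi'X$ has codimension at least $2d$. The quadratic form $B_\pi-B_{\pi'}$ has rank at least $2d\ge3$, so it is irreducible. Three distinct projections of rank $k$ lie on a sphere and are not collinear. Hence a triple tie is a common zero of two non-proportional irreducible forms.

Let $\chi(X)$ be the minimum of $1$ and the distance from $X$ to the set of non-typical matrices. Let $p$ be the density of $X$ given $M$. We define a measure $\mu$ on triples $(X,\pi,\pi')$ by
\[
\int f\,d\mu=\E\sum_{\pi\ne\pi'}\int_{\Sigma_{\pi\pi'}}f(X,\pi,\pi')\,\frac{\chi(X)\,p(X)}{\|(\Pi-\Pi')X\|_F}\,d\mathcal H^{nd-1}(X).
\]
Here the expectation is over $M$, and $\mathcal H$ denotes Hausdorff measure. The measure $\mu$ is carried by typical matrices and is invariant under permutations of the observations. Under $\mu$, we write $S$ for the set where $\pi$ and $\pi'$ disagree, and $D=|S|$.

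Let $V_\pi$ be a locally Lipschitz vector field on $\R^{n\times d}$ for each $\pi$, and put $V=V_{\hat\pi}$. The sets $\Omega_\pi$ are semialgebraic, and $\chi$ is Lipschitz with compact support. We apply the divergence theorem \cite[4.5.6]{Fed} to $\chi pV_\pi$ on $\Omega_\pi$ and sum over $\pi$. Since $\nabla p=-Zp$, this gives
\begin{equation}\label{div}
\int\ip{V_\pi}{(\Pi-\Pi')X}\,d\mu=\E\big[\chi\,(\ip VZ-\operatorname{div}V)-\ip{\nabla\chi}V\big].
\end{equation}

We call cluster $j$ \textit{outer} if $\ip{a_j}{a_j-a_l}\ge3c_*\tau^2$ for all $l\ne j$. By Lemma \ref{lem:shape}, a center of largest norm satisfies this inequality even with $4c_*$ in place of $3c_*$.

\begin{proposition}\label{prop:ties}
Let $\theta>0$ be a small constant and $m=\theta d_*/\lambda^3$. Then
\[
\mu\big(D\le m,\ n\in S,\ \text{the cluster of $n$ in $\pi$ is outer}\big)\le C\tau^{-1}\theta^{1/4}\log(e/\theta).
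\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Take $V_\pi=\Pi X$ in \eqref{div}. At a tie, the integrand on the left equals $\frac12\|(\Pi-\Pi')X\|_F^2$, which is at least $c\tau^2D$ by \eqref{lower}. On the right, $\ip VZ-\operatorname{div}V=\tr(\hat\Pi J)$, and $\|V\|_F\le C\tau\sqrt n$ on typical matrices. Lemma \ref{lem:typ} gives
\begin{equation}\label{mass}
\int D\,d\mu\le Cn/\tau.
\end{equation}

\noindent\textbf{Step 2.} We now use a field that pushes the cheaply movable observations into their clusters and keeps the centers fixed. Put
\[
t=\lfloor\sqrt\theta\,d_*/\lambda\rfloor,\qquad 2u=c_3\sqrt{td/\ell(t)}/n.
\]
Both $\ell(t)$ and $\ell(m)$ are at most $C\lambda\log(e/\theta)$. So Lemma \ref{lem:soft}(i) applies for small $\theta$, by (Dim). Let $\psi:\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\kappa_j\in[0,1]$ be a locally Lipschitz function of the centers, equal to $1$ if cluster $j$ is outer and to $0$ if $\min_{l\ne j}\ip{a_j}{a_j-a_l}\le2c_*\tau^2$. Define
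\[
\omega_i=\psi(h_i/u)\,\kappa_{\pi(i)},\qquad\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_n),\qquad V_\pi=(\mathbb I-\Pi)\Lambda\Pi X .
\]
(We set $V_\pi=0$ if $\pi$ has a singleton cluster; such a partition is not optimal for any typical matrix.) If $X$ is typical and $\pi$ is optimal, at most $Ct$ indices have $h_i\le2u$, and only these contribute.

Write $V_\pi=\sum_i\omega_iE_i$, with $E_i=(\mathbb I-\Pi)e_ie_i^\top\Pi X$. Each $E_i$ is a linear field with zero divergence and norm at most $C\tau$. Since $\Pi E_i=0$, the centers do not vary in the direction $E_i$, and neither do the $\kappa_j$. The gradient of $h_{il}$ is $2(\Pi-\Pi^{il})X$, where $\Pi^{il}$ corresponds to the single move. Its norm is at most $C\tau$, by \eqref{means}. Therefore
\[
|\operatorname{div}V|\le C\tau^2t/u .
\]
Further, $(\mathbb I-\Pi)\Lambda\Pi$ has trace zero, rank at most $k$, and Frobenius norm at most $C\sqrt{t/n}$. Hence $|\ip VZ|\le C\sqrt{t/n}\,\|J\|$. Also $\|V\|_F\le C\tau\sqrt t$. The right-hand side of \eqref{div} is thus at most $C(\tau^2t/u+\tau\sqrt{tn})$.

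\noindent\textbf{Step 3.} Consider the left-hand side. Row $i$ of $\Pi\Pi'X$ is the average of $a'_{\pi'(i')}$ over the indices $i'$ in the $\pi$-cluster of $i$. It equals $a'_{\pi(i)}+O(\tau D/n)$. Consequently
\begin{align*}
\ip{V_\pi}{(\Pi-\Pi')X}&=\ip{\Lambda\Pi X}{\Pi\Pi'X-\Pi'X}\\
&=\sum_{i\in S}\omega_i\ip{a_{\pi(i)}}{a'_{\pi(i)}-a'_{\pi'(i)}}+O(\tau^2tD/n).
\end{align*}
Let $c_4$ be small. If $D\le c_4n$, each term of the sum is at least $c_*\tau^2\omega_i$, by \eqref{means} and the definition of $\kappa_j$. If $D>c_4n$, the whole sum is $O(\tau^2t)$ and can be absorbed in the error term. By \eqref{mass}, the error term integrates to $O(\tau t)$. We conclude that
\begin{equation}\label{softpart}
\frac\tau n\int_{D\le m}\sum_{i\in S}\omega_i\,d\mu\le C\Big(\frac{\tau t}{nu}+\sqrt{\frac tn}\Big)\le C\sqrt{\frac{t\ell(t)}{d_*}} .
\end{equation}

\noindent\textbf{Step 4.} If $D\le m$, Lemma \ref{lem:soft}(ii) shows that at most $CDg(m)/(nu)$ indices of $S$ have $h_i>u$. By \eqref{mass},
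\begin{equation}\label{hardpart}
\frac\tau n\int_{D\le m}\#\{i\in S:h_i>u\}\,d\mu\le C\,\frac{g(m)}{nu}\le C\sqrt{\frac{m\ell(m)\ell(t)}t}.
\end{equation}
The bounds in \eqref{softpart} and \eqref{hardpart} are both at most $C\theta^{1/4}\log(e/\theta)$. An index in an outer cluster has $\omega_i=1$ or $h_i>u$. Adding the two bounds and using the permutation invariance of $\mu$ completes the proof.
\end{proof}

\subsection{The effect of one shifted observation}

Let $a^0_{j_0}$ be the center of $\pi_0$ with the largest norm, and let $w=a^0_{j_0}/|a^0_{j_0}|$. The direction $w$ depends only on $X^-$. Let $X(s)$ be the matrix obtained from $X$ by replacing its last row with $X_n+sw$.

\begin{theorem}\label{th:shift}
Assume {\rm(Mix)} and {\rm(Dim)}. For every $\delta>0$ there are $c,L>0$, depending only on $k,R,\delta$, such that for all large $n$
\[
\P\Big(\max_{|s|\le L}\Delta(X_n+sw)\ge c\,d_*/\lambda^3\Big)\ge1-\delta .
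\]
\end{theorem}

\begin{proof}
Let $m=\theta d_*/\lambda^3$. We choose $L$ first and $\theta$ afterwards. Let $H=\max_lh_{nl}$, computed for $\hat\pi$. By \eqref{beta} and exchangeability, $\E[H;\,X\text{ typical}]\le C\tau$. So, if $L$ is large, the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item[--] $H\le C\tau/\delta$ and $|\ip{Z_n}w|\le L$;
\item[--] $X^-$ is typical (for sample size $n-1$), and $\chi(X(s))=1$ for $|s|\le L$.
\end{itemize}
Almost surely the line $\{X(s):s\in\R\}$ contains only finitely many ties, because there is no tie at $s=0$. It also misses $\mathcal E$, because for almost every $X^-$ the section of $\mathcal E$ has dimension at most $d-2$. We work on all these events, and suppose that
\begin{equation}\label{near}
\Delta(X_n+sw)<m/3\qquad\text{for all }|s|\le L.
\end{equation}

We claim that the last observation changes cluster along the segment. For any partition,
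\begin{equation}\label{slope}
\frac{d}{ds}B_\pi(X(s))=2\ip w{a_{\pi(n)}},
\end{equation}
where the center is computed from $X(s)$. Put $\alpha_l=\ip w{a_l^0}$. By Lemma \ref{lem:shape} and \eqref{means}, $\alpha_{j_0}-\alpha_l\ge c_5\tau$ for $l\ne j_0$. If $D(\pi,\pi_0)<m/3$ and $\theta$ is small, \eqref{means} shows that the centers of $\pi$ are within $c_5\tau/4$ of those of $\pi_0$, and that cluster $j_0$ of $\pi$ is outer.

Let $\pi$ be the only optimal partition of $X(s)$, for some $s\in(0,L]$, and suppose that $\pi(n)\ne j_0$. Let $\pi^*$ be $\hat\pi$ with observation $n$ placed in cluster $j_0$. At $s=0$ we have $B_\pi-B_{\pi^*}\le H$, so \eqref{slope} gives
\[
0\le B_\pi(X(s))-B_{\pi^*}(X(s))\le H-c_5\tau s.
\]
If $L$ is a large multiple of $1/\delta$, this is impossible for $s\ge L/2$. In the same way, $\pi(n)=j_0$ is impossible for $s\le-L/2$. This proves the claim.

Hence there is $|s|\le L$ with $X(s)\in\Sigma_{\pi\pi'}$, where $\pi(n)=j_0\ne\pi'(n)$ and both partitions are within $m/3$ of $\pi_0$. The triple $(X(s),\pi,\pi')$ belongs to the event in Proposition \ref{prop:ties}. Let $\mathcal A$ be the set of matrices with $\chi=1$ that occur in a triple of that event.

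It remains to bound the probability of meeting $\mathcal A$. Given $M$ and $X^-$, let
\[
\mathcal A'=\{x:(X^-,x)\in\mathcal A,\ |\ip{x-Y_n}w|\le2L\}.
\]
We have shown that the projection of $X_n$ on $w^\perp$ lies in the projection of $\mathcal A'$. Projections do not increase $\mathcal H^{d-1}$. So this has conditional probability at most
\[
\sqrt{2\pi}\,e^{2L^2}\int_{\mathcal A'}\gamma_d(x-Y_n)\,d\mathcal H^{d-1}(x),
\]
where $\gamma_d$ is the standard Gaussian density. We integrate over $X^-$ by the coarea formula \cite[3.2.22]{Fed}. The Jacobian of the map $X\mapsto X^-$ on $\Sigma_{\pi\pi'}$ is the norm of the last row of the unit normal, which is at most $C\tau/\|(\Pi-\Pi')X\|_F$. After averaging over $M$, Proposition \ref{prop:ties} bounds the probability by $Ce^{2L^2}\theta^{1/4}\log(e/\theta)$. This is less than $\delta/2$ for small $\theta$. Thus \eqref{near} has probability at most $\delta$.
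\end{proof}

\subsection{The effect of a new observation}

Theorem \ref{th:shift} leaves open the possibility that $\Delta$ is large only on a very short part of the segment. To exclude this we use a slight spreading of the clusters, which favors the current optimum and hardly changes the law of the sample. It plays the role of the isolation lemmas of combinatorial optimization \cite{MVV,BV}. For any matrix $A$ and any $\sigma>0$,
\begin{equation}\label{spread}
B_\pi(X+\sigma A)=(1+\sigma)B_\pi(X)+\sigma\|A\|_F^2-\sigma\|\Pi X-A\|_F^2+\sigma^2\|\Pi A\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:iso}
Let $0<\varepsilon\le1$, $\sigma=\varepsilon/(n\tau)$ and $\tilde X=X+\sigma\hat\Pi X$. Then $\hat\pi$ is the only optimal partition of $\tilde X$, and
\[
B_{\hat\pi}(\tilde X)-B_\pi(\tilde X)\ge\sigma\|\Pi X-\hat\Pi X\|_F^2\qquad\text{for all }\pi.
\]
Moreover, $\P(\tilde X\in\mathcal B)\le\P(X\in\mathcal B)+C\varepsilon$ for every Borel set $\mathcal B$.
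\end{lemma}

\begin{proof}
The first assertions follow from \eqref{spread} with $A=\hat\Pi X$. So the map $X\mapsto\tilde X$ sends each $\Omega_\pi$ into itself, and it is injective. Its Jacobian is $(1+\sigma)^{kd}$. A change of variables gives $\P(X\in\mathcal B)\ge\E[e^{-K};\tilde X\in\mathcal B]$, where
\[
K=\sigma\ip AZ+\tfrac12\sigma^2\|A\|_F^2-kd\log(1+\sigma)\le k\sigma\|J\|+\tfrac12k\sigma^2(\|X\|^2+d).
\]
By Lemma \ref{lem:typ}, $\E K_+\le C\varepsilon$. The result follows because $e^{-K}\ge1-K_+$.
\end{proof}

When $d=o(n)$ and $k\ge3$ we shall use population uniqueness. The next assumption describes a fixed mixture to which noise variables are appended, as in the simulations of \cite{CCR}.
\begin{description}
\item[(Uni)] \textit{Uniqueness assumption.} The law of $Y_1$ does not depend on $n$ and has bounded support in the space $\R^r$ of the first $r$ coordinates. The corresponding mixture in $\R^{r+2k}$ has a unique set of $k$-means $a^*=(a_1^*,\dots,a_k^*)$.
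\end{description}
Put $f_a(x)=\min_j(|a_j|^2-2\ip x{a_j})$ and $\Phi(a)=\E f_a(X_1)$. Up to an additive constant, $\Phi$ is the population risk. It is invariant under rotations of the noise coordinates. So the points $a_j^*$ lie in $\R^r$, and any $2k$ centers can be rotated into $\R^{r+2k}$ without changing $\Phi$. We write $\varphi_l(x)=|a^*_l|^2-2\ip x{a^*_l}$.

\begin{lemma}\label{lem:cons}
Assume {\rm(Uni)} and $d=o(n)$, and fix $L$. There is $\varepsilon_n\to0$ such that, with probability tending to one, the following hold for all $|s|\le L$ and all optimal partitions $\pi$ of $X(s)$.
\begin{itemize}
\item[(i)] After renumbering, the centers of $\pi$ and those of $\pi_0$ are within $\varepsilon_n$ of $a^*$.
\item[(ii)] With this numbering, $\varphi_{\pi(n)}(X_n+sw)\le\min_l\varphi_l(X_n+sw)+\varepsilon_n$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:typ} and \ref{lem:shape}, all the centers involved lie in a fixed ball. On that ball, $f_a(X_1)-f_b(X_1)$ is sub-Gaussian with constant $C|a-b|$. Dudley's entropy bound shows that the empirical version of $\Phi$ is uniformly within $O_\P(\sqrt{d/n})$ of $\Phi$. The shift changes it by $O(1/n)$. Hence all these centers minimize $\Phi$ up to $o_\P(1)$. Rotation into $\R^{r+2k}$ and compactness give (i).

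For (ii), let $U(a)=\sum_{i<n}(f_a(X_i)-f_{a^0}(X_i))\ge0$, and define
\[
Q_l(x)=\max_{|a-a^*|\le\varepsilon_n}\{2\ip x{a_l-a^*_l}-U(a)\}.
\]
This function is $2\varepsilon_n$-Lipschitz. The optimal centers for $(X^-,x)$ minimize $U(a)+f_a(x)$. Let $x=X_n+sw$ and $l=\pi(n)$. Comparing with $a^0$, which is independent of $X_n$, we get uniformly in $s$
\[
\varphi_l(x)-Q_l(x)-C\varepsilon_n\le f_{a^0}(x)=\min_j\varphi_j(x)+o_\P(1).
\]
So it suffices to show that $Q_l(X_n)\le o_\P(1)$ for each $l$, and then to enlarge $\varepsilon_n$.

Let $\hat a$ be the centers of $\hat\pi$. With probability tending to one, $|X(\hat a_j-a_j^*)|^2\le Cn\varepsilon_n^2$. By exchangeability, $\ip{X_n}{\hat a_j-a_j^*}=o_\P(1)$. Hence
\[
\min_j\varphi_j(X_n)-o_\P(1)\le U(\hat a)+f_{\hat a}(X_n)\le\varphi_l(X_n)-Q_l(X_n)+C\varepsilon_n .
\]
Thus $Q_l(X_n)\le o_\P(1)$ on the event that $X_n$ lies in the Voronoi cell of $a_l^*$. This event has a fixed positive probability and depends only on the first $r$ coordinates of $X_n$. Setting those coordinates to zero changes $Q_l(X_n)$ by $o_\P(1)$ and makes it independent of the event. The bound therefore holds without restriction.
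\end{proof}

\begin{theorem}\label{th:fresh}
Assume {\rm(Mix)}, {\rm(Dim)} and one of the following conditions:
\begin{itemize}
\item[(a)] $\liminf d/n>0$;
\item[(b)] $k=2$;
\item[(c)] {\rm(Uni)} holds and $d=o(n)$.
\end{itemize}
For every $\delta>0$ there is $c>0$, independent of $n$, such that for all large $n$, with probability at least $1-\delta$,
\[
\P\big(\Delta(X_n)\ge c\,d_*/\lambda^3\ \big|\ X_1,\dots,X_{n-1}\big)\ge c/\lambda^2 .
\]
In case (a), $\lambda$ is bounded. A new observation then changes a fixed fraction of all labels with probability bounded away from zero.
\end{theorem}

\begin{proof}
Constants may now depend on $\delta$ and, in case (a), on $\liminf d/n$. Take $L$ and $m=cd_*/\lambda^3$ from Theorem \ref{th:shift}, with $L$ so large that $\P(|\ip{Z_n}w|>L)\le\delta$. Apply Lemma \ref{lem:iso} to $X^-$, with $\varepsilon$ so small that the error there is at most $\delta$. Thus $\sigma\asymp1/(n\tau)$. The spread sample has the same $\pi_0$ and the same $w$. Appending $X_n+sw$ to it gives $X(s)+\sigma A$, where $A$ has rows $a^0_{\pi_0(i)}$ for $i<n$ and last row zero.

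By Theorem \ref{th:shift} and Lemma \ref{lem:iso}, with probability at least $1-2\delta$ there are $|s|\le L$ and an optimal partition $\pi$ of $X(s)+\sigma A$ with
\[
D:=D(\pi,\pi_0)\ge m .
\]
We may assume that $X^-$ is typical. Then $\|\sigma A\|_F\to0$, so we may also assume that all the matrices below are typical. Let $\eta=b/\lambda^2$ and $\mathcal D=\{x:\Delta(x)>bm\}$, where $b$ is a small constant. We claim that $X_n+s'w\in\mathcal D$ for all $s'$ in one of the intervals $[s-\eta,s]$ and $[s,s+\eta]$. In case (c) we allow an exceptional event of probability $\delta+o(1)$.

Suppose not. Then there are $s_1\in[s-\eta,s]$ and $s_2\in[s,s+\eta]$, and optimal partitions $\pi_i$ of $X(s_i)$, with $D(\pi_i,\pi_0)\le bm$ for $i=1,2$. By \eqref{lower} applied to $X^-$, and by \eqref{means},
\[
\|\Pi X(s)-A\|_F^2\ge c\tau^2D,\qquad\|\Pi_iX(s)-A\|_F^2\le C\tau^2(bm+1).
\]
Also $\sigma\|A\|_F^2\le C\tau$. We insert these bounds in \eqref{spread} and use the optimality of $\pi$ and $\pi_i$. For small $b$ we find
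\begin{equation}\label{rise}
(B_\pi-B_{\pi_i})(X(s))\ge c\tau D/n,\qquad(B_\pi-B_{\pi_i})(X(s_i))\le0,
\end{equation}
with $c$ independent of $b$. By \eqref{slope}, the derivative of this difference is $O(\tau)$. Hence $m\le D\le C\eta n$. In case (a), this is a contradiction for small $b$.

In general, \eqref{slope} and \eqref{means} show that the derivative equals
\[
2(\alpha_{\pi(n)}-\alpha_{\pi_i(n)})+O(g(D)/n).
\]
Since $g(D)/D\le g(m)/m\le C\tau\lambda^2$, the error term contributes at most $Cb\tau D/n$ over an interval of length $\eta$. For small $b$, \eqref{rise} therefore forces
\[
\alpha_{\pi_1(n)}<\alpha_{\pi(n)}<\alpha_{\pi_2(n)} .
\]
So the three labels are distinct, which is a contradiction in case (b).

In case (c), $\eta\to0$ and hence $D=o(n)$. We apply Lemma \ref{lem:cons} to the original sample and, at a cost $\delta$ in probability, to the spread one. By \eqref{means}, its numberings agree with ours. It follows that three of the values $\varphi_l(X_n+sw)$ are within $o(1)$ of each other. Now $w$ is within $o(1)$ of one of the fixed directions $a_j^*/|a_j^*|$. The points of $\R^r$ at which three of the $\varphi_l$ coincide form a closed set that is empty or has codimension two. The first $r$ coordinates of $X_n$ have a fixed density, so almost surely the compact segments through them in those directions miss this set. The event in question thus has probability $o(1)$, and the claim is proved.

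Finally, let $\zeta=\ip{Z_n}w$. Bounding the ratio of Gaussian densities gives
\[
\E\Big[1_{\{|\zeta|\le L\}}\int_{-L-1}^{L+1}1_{\mathcal D}(X_n+s'w)\,ds'\ \Big|\ X^-\Big]\le C\,\P(X_n\in\mathcal D\mid X^-).
\]
The variable in brackets is at least $\eta$ with probability at least $1-4\delta-o(1)$. By Markov's inequality, the event $\P(X_n\in\mathcal D\mid X^-)\le\delta\eta/C$ has probability at most $5\delta+o(1)$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{An upper bound in the regular case}

We now add the non-degeneracy condition of Pollard's central limit theorem \cite{P82}, a positive definite Hessian at $a^*$, in the following form.
\begin{description}
\item[(Hes)] \textit{Curvature assumption.} In dimension $r+2k$, the function $\Phi$ is strongly convex in a neighborhood of $a^*$.
\end{description}

\begin{theorem}\label{th:upper}
Assume {\rm(Mix)}, {\rm(Dim)}, {\rm(Uni)}, {\rm(Hes)} and $d=o(n)$. There is a constant $C$, depending on $k$ and the mixture, such that for every fixed $L$
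\[
\P\Big(\max_{|s|\le L}\Delta(X_n+sw)\le Cd\lambda^2\Big)\to1 .
\]
\end{theorem}

\begin{proof}
Let $P$ be the law of $X_1$, let $P'$ be the empirical measure of $X^-$, and let $\nu=d\lambda/n\to0$. Intersections of at most $2k$ half-spaces form a class of VC dimension $O(d)$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability tending to one all such sets $E$ satisfy
\begin{equation}\label{VC}
|P'(E)-P(E)|\le C\big(\sqrt{\nu P(E)}+\nu\big).
\end{equation}
We work on this event and on those of Lemmas \ref{lem:typ} and \ref{lem:cons}.

Let $a=a^0$, and let $a'$ be the centers of an optimal partition of $X(s)$. Put $b=a-a'$ and $\varrho=|b|$. In an optimal partition each observation is strictly closest to its own center, because $h_{il}\ge0$. Let $E_{jl}$ be the intersection of the Voronoi cells of $a_j$ and $a'_l$. The unit normals and offsets of corresponding bisectors differ by $O(\varrho)$, so $P(E_{jl})\le C\varrho$ for $j\ne l$. By \eqref{VC},
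\begin{equation}\label{count}
\Delta(X_n+sw)\le n\sum_{j\ne l}P'(E_{jl})\le Cn(\varrho+\nu).
\end{equation}
It suffices to prove that $\varrho\le C\lambda\nu$.

For $x\in E_{jl}$ put $\Psi(x)=\ip{x-a'_l}{b_l}-\ip{x-a_j}{b_j}$. By (Hes) and rotation invariance,
\[
2P\Psi=\ip{\nabla\Phi(a)-\nabla\Phi(a')}{a-a'}\ge c\varrho^2 .
\]
Each center is the mean of its cluster, so in $P'\Psi$ only the missing term of the last observation survives. Thus $|P'\Psi|\le C\varrho\sqrt d/n\le C\varrho\nu$.

We now bound $(P-P')\Psi$. On $E_{jj}$ we have $\Psi=|b_j|^2$, so these sets contribute $o(\varrho^2)$. On $E_{jl}$ with $j\ne l$ we have $\Psi=\varrho\,\xi$, where $\xi$ is an affine function with bounded gradient and bounded constant term. Truncate $\xi$ at $\pm K\sqrt\lambda$, with $K$ a large constant. Integrating \eqref{VC} over level sets, the truncated part contributes at most $C\varrho\sqrt\lambda(\sqrt{\nu\varrho}+\nu)$.

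For the remainder, $P(|\xi|>K\sqrt\lambda)\le\nu^2$, so its $P$-integral contributes at most $C\varrho\nu$. By \eqref{VC}, at most $t=Cd\lambda$ observations have $|\xi|>K\sqrt\lambda$. By (T1), the sum of $|\xi|$ over them is at most $C\sqrt{t(d+g(t))}\le Ct\sqrt\lambda$. Altogether,
\[
c\varrho^2\le C\varrho\sqrt\lambda\,(\sqrt{\nu\varrho}+\nu),
\]
which gives $\varrho\le C\lambda\nu$.
\end{proof}

\section{The margin of uniqueness and a characterization}\label{sec:char}

For $c>0$, consider the amount by which the optimum beats all partitions that differ from it on a fraction $c$ of the sample:
\[
\Gamma_n(c)=\min\{W_\pi-W_{\hat\pi}:\ D(\pi,\hat\pi)\ge cn\}.
\]

\begin{corollary}\label{cor:gap}
Assume {\rm(Mix)} and $\liminf d/n>0$. For every $\delta>0$ there are $c,K>0$ such that, for all large $n$,
\[
\P\big(\tau/K\le\Gamma_n(c)\le K\tau\big)\ge1-\delta .
\]
\end{corollary}

\begin{proof}
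Fix any $c>0$. If $X$ is typical, \eqref{lower} and Lemma \ref{lem:iso} show that the margin of $\tilde X$ is at least a constant times $c\varepsilon\tau$. The last part of that lemma, with $\varepsilon$ small, transfers this lower bound to $X$.

For the upper bound, Theorem \ref{th:shift} provides, with probability close to one, an optimal partition $\pi$ of some $X(s)$, $|s|\le L$, with $D(\pi,\pi_0)\ge2cn$. By \eqref{slope}, $B_{\hat\pi}(X)-B_\pi(X)\le CL\tau$. Let $\pi_0^+$ be obtained by adding the index $n$ to the cluster $I$ of $\pi_0$ that contains the index $1$. One of $\pi$ and $\pi_0^+$ is at distance at least $cn$ from $\hat\pi$. So it remains to show that $B_{\hat\pi}(X)-B_{\pi_0^+}(X)=O_\P(\tau)$.

By \eqref{exact}, deleting observation $n$ from $\hat\pi$ changes $B$ by $O(\beta_n/n)$. This is $O_\P(\tau)$, by \eqref{beta} and exchangeability. Hence $B_{\hat\pi}(X)\le B_{\pi_0}(X^-)+O_\P(\tau)$. On the other hand,
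\[
B_{\pi_0^+}(X)-B_{\pi_0}(X^-)=\frac{2(G1_I)_n+G_{nn}-F(I)}{|I|+1}.
\]
As $I$ and $X^-$ are independent of $X_n$,
\[
\E(G1_I)_n^2\le n\big(\E\|X^-\|^2+\E|X^-Y_n|^2\big)\le Cn^2\tau^2 .
\]
So this difference is also $O_\P(\tau)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Assume {\rm(Mix)}, {\rm(Dim)} and {\rm(Uni)}. The fraction $\Delta(X_n)/n$ of labels changed by a new observation tends to zero in probability if and only if $d/n\to0$.
\end{corollary}

\begin{proof}
If $d/n\to0$, combine Lemma \ref{lem:cons}(i) with \eqref{count}, whose proof does not use (Hes). Otherwise, apply Theorem \ref{th:fresh}(a) along a subsequence.
\end{proof}

\section{Practical conclusions}\label{sec:concl}

\begin{enumerate}
\item[(1)] For a fixed Gaussian mixture with a unique, non-degenerate set of $k$-means and $(\log n)^5\le d=o(n)$, a new observation changes at least $cd/\lambda^3$ labels with probability at least $c/\lambda^2$. With probability tending to one it changes at most $Cd\lambda^2$. Hence, for instance when $d$ is a power of $n$, the influence function does not describe the exact leave-one-out behavior of $k$-means.

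\item[(2)] When $d$ is proportional to $n$, near ties between very different partitions occur for every fixed $k\ge2$ and every mixture with bounded means. Their presence alone is then no evidence of population non-uniqueness or of a wrong choice of $k$.

\item[(3)] The results concern the global optimum and Gaussian noise with identity covariance. The constants depend on $R$, and the affected fraction of the sample can be very small for well-separated components. We have not determined the exact powers of $\lambda$. For $k\ge3$ and $d=o(n)$ without (Uni), the lower bound is proved only for a shifted observation.
\end{enumerate}

\end{document}
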